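# No Delay Window Replaces a Second Layer: An Error Floor for Additive Models of Chaotic Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovering a differential equation from one sensor begins with recovering derivatives from delayed samples. The most interpretable models for this step are additive: they assign one univariate function to each delay, as a one-layer Kolmogorov–Arnold network does. We prove that such models have a positive error floor on chaotic flows, however many past and future delays they use. The theorem covers exponentially mixing flows of correlation dimension above two, under two regularity conditions, and we verify all hypotheses for the classical Lorenz attractor. It holds for typical smooth sensors, almost every sampling interval, and every derivative order. Two layers on a fixed finite window have no floor, so the required depth is exactly two. The main step is that the maximal correlation between two samples decays exponentially with their separation, although the dynamics are deterministic. Some regularity of the sensor is essential: for a generic continuous sensor, every continuous function on the Lorenz attractor is exactly additive in five delays.

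## 1 Introduction

Equation discovery regresses derivatives on functions of the state (Brunton et al., 2016). When only a scalar $x(t)$ is recorded, delay embedding supplies the state (Takens, 1981; Sauer et al., 1991), and the derivatives become functions of a delay window. Slote & Fish (2026) call this correspondence the *delay-to-jet map* and learn it with a Kolmogorov–Arnold network (KAN; Liu et al., 2024). A single KAN layer computes

$$\hat x^{(k)}(t)=\sum_n\phi_n\big(x(t+n\tau)\big).\tag{1}$$

This class contains every finite-difference formula and every linear filter. It is also the form of nonlinear additive time-series models (Chen & Tsay, 1993).

Slote & Fish show that two layers suffice. Their lower bound for one layer treats a window of two samples, a small step, and an equation $\ddot x=g(x)$ (their Lemma S3.6). It uses a mixed partial derivative, and they point out that this test fails when the attractor has lower dimension than the window (their Remark S3.10). On the Lorenz system their evidence is numerical, with seven delays. The question left open is whether a longer window can take the place of the second layer.

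**Related work.** Vitushkin & Henkin (1967), Fridman (1972) and Kaufman (1974) proved that superpositions with finitely many fixed smooth inner functions are not universal on a cube. These results give no bound that survives as the number of inner functions grows, and they do not treat singular measures. The infinite-window limit can behave differently: Koltai & Kunde (2023) show that even linear prediction becomes exact in that limit for topologically generic measure-preserving systems and observables. For additive regression on finitely many variables, Breiman & Friedman (1985) assume that conditional expectations between the variables are compact operators. We must prove this compactness and control infinitely many variables at once.

With continuous inner functions, $2d+1$ terms represent everything in dimension $d$ (Kolmogorov, 1957; Ostrand, 1965). Delay maps of generic continuous sensors are known to be injective (Gutman et al., 2018; see also Gutman et al., 2023), which is weaker than additive representation.

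**Our contribution.** We give what is, to our knowledge, the first lower bound for (1) on a chaotic attractor that is uniform in both the window and the edge functions (Theorem 3.1). It follows from exponential decay of maximal correlation (Theorem 3.2) and applies to the Lorenz equations (Proposition 3.3). A delay version of Kolmogorov's theorem shows that the answer reverses for generic continuous sensors (Theorem 3.4). Notes S1–S5 contain the proofs.

## 2 Methods

### 2.1 Flows and sensors

*Setting.* Let $\varphi^t$ be the flow of a smooth vector field $f$ on $\mathbb R^N$, and let $\mu$ be an invariant probability measure with compact support $\mathcal A$. We use three hypotheses.

- **(H1)** *Exponential mixing.* For some $C,\gamma>0$ and all $u,v\in C^1$,
$$|\operatorname{Cov}_\mu(u,v\circ\varphi^t)|\le Ce^{-\gamma|t|}\|u\|_{C^1}\|v\|_{C^1}.$$
The norms are taken on a fixed ball containing $\mathcal A$.
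- **(H2)** *Dimension bounds.* For some $\sigma\in(0,1)$ and $c,D>0$,
$$\iint|s-s'|^{-2-2\sigma}\,d\mu\,d\mu<\infty,\qquad \mu(B(s,r))\ge cr^D\quad(s\in\mathcal A,\ r\le1).$$
- **(H3)** *Equilibria.* There are finitely many equilibria in $\mathcal A$, and each is an interior point of a regular $C^1$ arc in $\mathcal A$.

The first part of (H2) says that the correlation dimension exceeds two.

Fix any smooth function $h_*$ and put $h=h_*+P_a$, where $P_a$ is the polynomial of degree at most $2N+1$ with coefficient vector $a$. A statement holds for *typical* $(h,\tau)$ if it holds for Lebesgue-almost every $a$ and, given that $a$, for almost every $\tau>0$. We also allow a slightly curved sensor response,

$$h_\beta=\frac{e^{\beta h}-1}{\beta}=h+\frac\beta2h^2+\cdots,\qquad h_0=h.$$

If $x(t)=h_\beta(\varphi^ts)$, then $x^{(k)}(0)=\mathcal L_f^kh_\beta(s)$, where $\mathcal L_f$ is the Lie derivative.

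### 2.2 The additive class

Write $T=\varphi^\tau$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Define

$$V=\text{the closed linear span of }\{\phi(h\circ T^n):\ n\in\mathbb Z,\ \phi(h)\in L^2(\mu)\},$$

and let $P_V$ be the orthogonal projection onto $V$. This space contains all models (1) with square-integrable edges, for all windows, together with their limits. It does not change when $h$ is replaced by a strictly increasing function of $h$, such as $h_\beta$.

## 3 Results

### 3.1 An error floor for every window

**Theorem 3.1 (Depth two is necessary and sufficient).** *Assume (H1)–(H3). For typical $(h,\tau)$ the following hold.*

*(i) Error floor. For each $k\ge1$ and every $\beta$ outside a closed discrete subset of $\mathbb R$, there is $\varepsilon>0$ such that*

$$\Big\|\mathcal L_f^kh_\beta-\sum_{n=-m}^m\phi_n(h_\beta\circ T^n)\Big\|\ge\varepsilon$$

*for every $m$ and all square-integrable edges $\phi_n$. In particular, this holds for all sufficiently small $\beta\neq0$.*

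*(ii) Arbitrarily poor fits. The space $V$ has infinite codimension. For each $\varepsilon>0$ there is a smooth response $\psi$ with $\psi'>0$ such that, for the sensor $\psi\circ h$, every additive model of $\dot x$ has $R^2<\varepsilon$.*

*(iii) Two layers suffice. For every $k$ and $\beta$, two-layer spline KANs on $N+1$ consecutive samples of $h_\beta$ approximate $\mathcal L_f^kh_\beta$ arbitrarily well in $L^2(\mu)$.*

The sampling interval need not be coarse. The floor is positive at almost every $\tau$, however small.

### 3.2 Maximal correlation of two samples

The maximal correlation $\varrho(Y,Z)$ is the supremum of $\operatorname{Corr}(\phi(Y),\psi(Z))$ over all measurable $\phi,\psi$ for which the correlation is defined.

**Theorem 3.2 (Decay of maximal correlation).** *Assume (H1)–(H3). For typical $(h,\tau)$ there are $C,c>0$ with*

$$\varrho(h,h\circ T^n)\le Ce^{-c|n|}.$$

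*For $n\ne0$, conditional expectation from square-integrable functions of $h\circ T^n$ to functions of $h$ is a compact operator.*

For the full state, the maximal correlation equals one at every lag. Hypothesis (H1) controls only smooth test functions, and Theorem 3.2 shows that a typical scalar sensor removes this restriction.

### 3.3 The Lorenz attractor

**Proposition 3.3 (Systems covered).** *Hypotheses (H1)–(H3) hold for the physical measure of the Lorenz equations with parameters $(10,28,8/3)$. They also hold for the invariant volume of every smooth contact Anosov flow on a closed connected manifold, including geodesic flows in negative curvature.*

Thus Theorem 3.1 applies to almost every sensor in our family around the Lorenz coordinate $h_*=x$.

### 3.4 Continuous sensors

**Theorem 3.4 (Kolmogorov superposition by delays).** *Let $d\ge0$ be an integer, and let $\mathcal A\subset\mathbb R^N$ be compact with zero $(d+1)$-dimensional Hausdorff measure. Let $T$ be a bi-Lipschitz homeomorphism of $\mathcal A$ with finitely many points of period at most $2d$. For a residual set of $h\in C(\mathcal A)$, every $g\in C(\mathcal A)$ can be written*

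$$g=\sum_{i=0}^{2d}\phi_i(h\circ T^{-i})$$

*with continuous $\phi_i$.*

The Lorenz attractor has zero volume, one equilibrium and countably many closed orbits. The theorem therefore applies to it with five delays, for all but countably many $\tau$.

## 4 Discussion

**Why more delays do not help.** After a shift in time, each delay contributes the same space of functions. Theorem 3.2 makes these spaces nearly orthogonal outside finitely many directions per delay. As a result, a target that oscillates rapidly in the present sample gets essentially no help from all the other samples together (Proposition S3.2). The derivative of $e^{i\lambda h}$ is such a target, and analyticity in $\beta$ carries the obstruction to nearly linear responses.

**Role of the hypotheses.** Mixing cannot be dropped. For a minimal linear flow on a torus and almost every $\tau$, the eigenvalues of $T$ are distinct, so linear filters already approximate every derivative. Theorem 3.4 shows that the obstruction also depends on the regularity of the sensor.

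**Population data.** Take a nonzero real $v\perp V$. Its positive and negative parts, once normalized, are different initial densities that give the same distribution of $x(n\tau)$ for every $n$. The sampled system is therefore not ensemble observable in the sense of Zeng et al. (2016), even though almost every individual state can be reconstructed.

**Limitations.** First, the proof gives no numerical value for the floor. Second, the theorem concerns typical sensors and steps, and it does not decide a prescribed case such as the unperturbed Lorenz coordinate at $\tau=0.25$. Third, it does not give a floor for forecasting $x(t+\tau)$ from past samples.

## S1 Smoothing the joint law of two samples

This note uses the energy method for projections (Kaufman, 1968; Sauer & Yorke, 1997; Peres & Schlag, 2000). We need estimates that lose only a power of the lag, although the derivative of $T^n$ may grow exponentially.

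*Conventions.* After changing $f$ far from $\mathcal A$, we may assume that $\varphi^t$ is $e^{L|t|}$-Lipschitz. We take $a$ to be standard Gaussian and write $\mathbb E$ for its expectation. Constants $c,C>0$ never depend on lags, scales or edge functions. They may depend on $\tau$ and, in almost-sure statements, on $a$.

For a Borel set $R$, let $p_R$ be the density of the image of $\mu|_R$ under $h$, and put $p=p_{\mathcal A}$. We write $\|\phi\|_2$ for the Lebesgue norm and $\|\phi\|_h=\|\phi(h)\|$ for the norm of $L^2(p)$. Fix a smooth even probability density $\zeta$ supported in $[-1,1]$, and set $\zeta_\eta=\eta^{-1}\zeta(\cdot/\eta)$. For monomials $g,g'$ on $\mathbb R^N$, define

$$B_n(\phi,\psi)=\int g\,\phi(h)\cdot\big(g'\psi(h)\big)\circ T^n\,d\mu .$$

Constants may also depend on $g,g'$. By (H2),

$$(\mu\times\mu)\{|s-s'|\le r\}\le Cr^2.\tag{2}$$

**Lemma S1.1 (Densities of restricted measures).** *Put $\vartheta=\sigma/(2+2\sigma)$. For disjoint Borel sets $R_i$ that do not depend on $a$, the densities $p_{R_i}$ exist almost surely, and*

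$$\mathbb E\sum_i\|p_{R_i}\|_{C^{\sigma/2}}^2\le C\Big(\sum_i\mu(R_i)^2\Big)^{\vartheta}.$$

*Proof.* The Gaussian variable $h(s)-h(s')$ has variance at least $|s-s'|^2$. Hence

$$\mathbb E\int(1+|\xi|)^{1+\sigma}\Big|\int_Re^{i\xi h}d\mu\Big|^2d\xi\le C\iint_{R\times R}|s-s'|^{-2-\sigma}\,d\mu\,d\mu .$$

The Sobolev space $H^{(1+\sigma)/2}(\mathbb R)$ embeds in $C^{\sigma/2}$. Sum over $i$ and apply Hölder's inequality on $\bigcup_iR_i\times R_i$, using (H2). ∎

**Lemma S1.2 (Close returns are rare).** *There is $\kappa_0>0$ such that $\mu\{|s-\varphi^ts|\le r\}\le Cr^{\kappa_0}$ for all $r>0$ and $|t|\ge\tau$.*

*Proof.* We may assume $t>0$ and $r$ small. Cover $\mathcal A$ by $O(\rho^{-N})$ grid cubes of side $\rho$. For each cube choose a bump function equal to one on its $\rho$-neighborhood, supported in its $2\rho$-neighborhood, and of $C^1$ norm $O(1/\rho)$. Apply (H1) to each bump paired with itself, and sum using (2). For every $t'>0$ this gives

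$$\mu\{|s-\varphi^{t'}s|\le\rho\}\le C\rho^2+C\rho^{-N-2}e^{-\gamma t'}.$$

Let $t'=jt$ be the least positive multiple of $t$ that is at least $\log(1/r)/(2L)$. If $|s-\varphi^ts|\le r$, then

$$|s-\varphi^{t'}s|\le r\sum_{i<j}e^{Lit}\le C\sqrt r.$$

Also $e^{-\gamma t'}\le r^{\gamma/(2L)}$. Take $\rho$ to be a sufficiently small power of $r$. ∎

**Lemma S1.3 (Smoothing with polynomial loss in the lag).** *There is $\kappa\in(0,\sigma/2]$ such that, for typical $(h,\tau)$, we have $p\in C^{\sigma/2}$ and the following hold for all $n\ne0$.*

*(i) For every ball $B$ of radius $r$, $\ \|p_{T^{-n}B}\|_\infty\le Cn^2r^\kappa$.*

*(ii) For all monomials $g,g'$ and all $\eta=2^{-j}$, $j\ge1$,*

$$|B_n(\phi,\psi)-B_n(\zeta_\eta*\phi,\zeta_\eta*\psi)|\le Cn^2\eta^\kappa\|\phi\|_2\|\psi\|_2 .$$

*Proof.* Fix $\tau$. The claim about $p$ follows from Lemma S1.1.

*Step 1: preimages of cubes.* Apply Lemma S1.1 to the sets $T^{-n}Q$, with $Q$ in a grid of side $r$. Invariance and (2) give $\mathbb E\sup_Q\|p_{T^{-n}Q}\|_\infty\le Cr^\vartheta$, uniformly in $n$.

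*Step 2: nearby cubes.* For (ii), partition $\mathcal A$ into the $O(\rho^{-2N})$ cells $Q\cap T^{-n}Q'$, where $Q,Q'$ are grid cubes of side $\rho$. Let $R$ be the union of the cells with $\operatorname{dist}(Q,Q')<\rho$. Lemma S1.2 gives $\mu(R)\le C\rho^{\kappa_0}$.

By Cauchy–Schwarz, $R$ contributes at most $C\|p_R\|_\infty^{1/2}\|p\|_\infty^{1/2}\|\phi\|_2\|\psi\|_2$ to either form. By Lemma S1.1, the expectation of this coefficient is at most $C\rho^{\kappa_0\vartheta/2}$.

*Step 3: separated cubes.* Fix one of the remaining cells. Let $\omega$ be the image under $(h,h\circ T^n)$ of the measure $g\,(g'\circ T^n)\mu$ restricted to that cell. For distinct $s,s'$ in the cell, put $r_1=|s-s'|$ and $r_2=|T^ns-T^ns'|$.

Take three affine functions that vanish at $s'$, $T^ns$ and $T^ns'$ respectively, each with unit gradient pointing from that point toward $s$. Their product is a cubic with bounded coefficients. It vanishes at these three points and is at least $\rho^2r_1$ at $s$. Therefore the Gaussian variable

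$$\xi_1\big(h(s)-h(s')\big)+\xi_2\big(h(T^ns)-h(T^ns')\big)$$

has standard deviation at least $c\rho^2|\xi_1|r_1$. By symmetry, its standard deviation is also at least $c\rho^2|\xi_2|r_2$. It follows that

$$
\begin{aligned}
\mathbb E\int|\xi|^\sigma|\hat\omega(\xi)|^2d\xi
&\le C\iiint|\xi|^\sigma e^{-c\rho^4(\xi_1^2r_1^2+\xi_2^2r_2^2)}\,d\xi\,d\mu\,d\mu\\
&\le C\rho^{-6}\iint\big(r_1^{-2-\sigma}+r_2^{-2-\sigma}\big)\,d\mu\,d\mu\le C\rho^{-6}.
\end{aligned}
$$

The last bound is independent of $n$, because $r_1$ and $r_2$ have the same distribution under $\mu\times\mu$. Since $|1-\hat\zeta(\eta\xi_1)\hat\zeta(\eta\xi_2)|^2\le C(\eta|\xi|)^\sigma$, Plancherel's theorem gives

$$\mathbb E\|\omega-\omega*(\zeta_\eta\otimes\zeta_\eta)\|_{L^2(\mathbb R^2)}\le C\eta^{\sigma/2}\rho^{-3}.$$

This $L^2$ norm, multiplied by $\|\phi\|_2\|\psi\|_2$, bounds the contribution of the cell to (ii).

*Step 4: summation.* Sum over the cells and choose $\rho=\eta^{\sigma/(8N+12)}$. For small enough $\kappa$, the norm of the difference of forms in (ii) has expectation at most $C\eta^{2\kappa}$, uniformly in $n$. Its sum over $n\neq0$ and dyadic $\eta$, with weights $n^{-2}\eta^{-\kappa}$, is therefore almost surely finite. The same argument applied to Step 1 gives (i). There are countably many monomials, and Fubini's theorem exchanges the order of $a$ and $\tau$. ∎

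## S2 Extreme values and maximal correlation

Lemma S1.3 uses the Lebesgue norm, whereas an edge function can be very large where $p$ is small. We show that $p$ is small only near the two extreme values of $h$, and then control those values by averaging over $\tau$.

Let $y_-$ and $y_+$ be the minimum and maximum of $h$ on $\mathcal A$. For $y\in[y_-,y_+]$ define the *depth* $w(y)=\min(y-y_-,\,y_+-y)$. For a state $s$, write $w(s)=w(h(s))$. Functions in $L^2(p)$ are taken to vanish outside $[y_-,y_+]$.

**Lemma S2.1 (Shape of the extremes).** *For almost every $a$ the following hold.*

*(i) The values $y_\pm$ are attained at unique points $s_\pm\in\mathcal A$. These are not equilibria, and $|h(s)-y_\pm|\ge c|s-s_\pm|^2$ on $\mathcal A$.*

*(ii) There are sections $\Sigma^\pm\ni s_\pm$, with union $\Sigma$, and numbers $u_0>0$, $\delta_*\in(0,1)$ such that $(z,u)\mapsto\varphi^uz$ is injective on $\Sigma\times(-u_0,u_0)$. The image, called the box, contains $\{s\in\mathcal A:w(s)<\delta_*\}$. In the box, $\mu=\nu(dz)\,du$ for a finite measure $\nu$, and for $z\in\Sigma\cap\mathcal A$,*

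$$w(\varphi^uz)-w(z)\asymp u^2,\qquad|\mathcal L_fh(\varphi^uz)|\asymp|u|.\tag{3}$$

*(iii) For $0<w(y)<\delta_*$, let $\Sigma_y=\{z\in\Sigma^\pm\cap\mathcal A:w(z)<w(y)\}$, where the sign is that of the endpoint nearer to $y$. Then*

$$c\,w(y)^D\le\nu(\Sigma_y)\le C\sqrt{w(y)}\,p(y).\tag{4}$$

*Moreover, $p\ge cw^D$ on all of $[y_-,y_+]$.*

*Proof.* (i) Fix the coefficients of $P_a$ other than the linear ones. The function $M(v)=\max_{s\in\mathcal A}(h(s)+\langle v,s\rangle)$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $v$. Absorb such a $v$ into $h$, and let $s_+$ be a maximizer. Then $s_+=\nabla M(0)$, and for all $v$ and all $s\in\mathcal A$,

$$h(s)+\langle v,s\rangle\le M(v)\le y_++\langle v,s_+\rangle+C|v|^2.$$

The choice $v=(s-s_+)/(2C)$ gives the quadratic bound. The minimum is treated in the same way. For almost every $a$, the derivative of $h$ along each arc in (H3) is nonzero at the equilibrium, so no equilibrium is an extremum.

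(ii) Applying (i) along the orbit of $s_\pm$ shows that $\mathcal L_fh=0$ and $\mathcal L_f^2h\ne0$ there. Take $\Sigma^\pm$ to be small pieces of $\{\mathcal L_fh=0\}$. They are transverse to the flow, and (3) is Taylor's formula. Invariance gives the product form of $\mu$, and (i) gives $\delta_*$.

(iii) Decrease $\delta_*$ so that each segment through $\Sigma\cap\mathcal A$ reaches depth $\delta_*$ inside the box. A ball of radius $cw(y)$ about $s_\pm$ meets $\mathcal A$ only in segments through $\Sigma_y$, so (H2) gives the lower bound in (4).

Each segment through $\Sigma_y$ crosses the level $y$ with speed at most $C\sqrt{w(y)}$. Changing variables from $u$ to $h$ gives the upper bound for almost every $y$. It holds for every $y$ because $p$ is continuous and $\nu(\Sigma_y)$ is monotone near each endpoint.

It remains to bound $p$ below away from the endpoints. By mixing, there are a time $t_*$ and a set of positive measure whose orbits pass from $h<y_-+\delta_*/2$ to $h>y_+-\delta_*/2$ in time $t_*$. Each such orbit spends time at least $c|I|$ in $h^{-1}(I)$, for every interval $I$ between these levels. Invariance gives $t_*\,\mu\{h\in I\}\ge c|I|$. ∎

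**Lemma S2.2 (Correlations with extreme values).** *For typical $(h,\tau)$, the following hold whenever $n\ne0$, $0<\delta'<\delta\le\delta_*/4$ and $\|\phi\|_h,\|\psi\|_h\le1$.*

*(i) If one of $\phi,\psi$ is supported in $\{w\ge\delta\}$ and the other in $\{w<\delta'\}$, then*

$$|B_n(\phi,\psi)|\le C|n|\,\delta'^{\,\kappa/4}\delta^{-D/2}.$$

*(ii) If both are supported in $\{\delta'\le w<\delta\}$, then*

$$|B_n(\phi,\psi)|\le Cn^2\delta^{1/4}\log^2(1/\delta').$$

*Proof.* Taking absolute values, we may assume $g=g'=1$ and $\phi,\psi\ge0$.

(i) Replacing $n$ by $-n$ if necessary, let $\psi$ be supported in $\{w<\delta'\}$. By Lemma S2.1(i), $\psi(h)$ is supported in two balls of radius $C\sqrt{\delta'}$. For either ball $B$, Lemma S1.3(i) and $p\ge cw^D$ give

$$\|\phi(h)1_{T^{-n}B}\|^2\le Cn^2\delta'^{\,\kappa/2}\|\phi\|_2^2\le Cn^2\delta'^{\,\kappa/2}\delta^{-D}.$$

Apply Cauchy–Schwarz.

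(ii) *Step 1: smoothing.* Let $\eta$ be the largest dyadic number with $\eta^\kappa\le\delta'^{\,D+1}$. Put $\Phi=\zeta_\eta*\phi$ and $\Psi=\zeta_\eta*\psi$. By Lemma S1.3(ii), replacing $(\phi,\psi)$ by $(\Phi,\Psi)$ costs at most $Cn^2\delta'$. Since $p\in C^{\sigma/2}$ and $p\ge cw^D$,

$$p(y')\le Cp(y)\qquad\text{if }w(y)\ge\delta'\text{ and }|y-y'|\le2\eta.\tag{5}$$

Jensen's inequality gives $\Phi^2\le\zeta_\eta*\phi^2$, so $\|\Phi\|_h\le C$. Likewise $\|\Psi\|_h\le C$.

*Step 2: return times.* For $z\in\Sigma$, let $\Delta_t(z)$ be the distance from $t$ to the set $\{t':\varphi^{t'}z\in\Sigma\}$. Define a subset of the box by

$$G_t=\{\varphi^uz:\ 2|u|\ge\Delta_t(z)\}.$$

Suppose that $s=\varphi^uz$ and $\varphi^ts=\varphi^{u'}z'$ both lie in the box. Then $z'=\varphi^{t+u-u'}z$, so both $\Delta_t(z)$ and $\Delta_{-t}(z')$ are at most $|u|+|u'|$. Hence $s\in G_t$ or $\varphi^ts\in G_{-t}$. The functions $\Phi(h)$ and $\Psi(h)$ are supported in the box, so with $t=n\tau$,

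$$B_n(\Phi,\Psi)\le C\|\Phi(h)1_{G_t}\|+C\|\Psi(h)1_{G_{-t}}\|.\tag{6}$$

*Step 3: a bound uniform in the level.* For $z\in\Sigma^\pm\cap\mathcal A$, let $b(z)=\nu\{z'\in\Sigma^\pm:w(z')\le w(z)\}$. Put

$$Z_\eta(t)=\int_\Sigma\frac{\nu(dz)}{(\sqrt\eta+\Delta_t(z))\,(b(z)+\eta)}.$$

Let $\delta'\le w(y)<\delta$, and let $y'$ be the level on the same side with depth $w(y)+2\eta$. Only segments through $\Sigma_{y'}$ meet $\{|h-y|\le\eta\}$. By (3), the segment through $z$ spends time at most $C\min(\sqrt\eta,\eta/\Delta_t(z))$ in the intersection of this set with $G_t$.

For $z\in\Sigma_{y'}$, the definition of $b$ and the lower bound in (4) give $b(z)+\eta\le C\nu(\Sigma_{y'})$. Using (4) and (5),

$$\int_{G_t}\zeta_\eta(h-y)\,d\mu\le C\int_{\Sigma_{y'}}\frac{\nu(dz)}{\sqrt\eta+\Delta_t(z)}\le C\nu(\Sigma_{y'})Z_\eta(t)\le C\sqrt\delta\,p(y)Z_\eta(t).$$

Multiply by $\phi(y)^2$ and integrate. This yields

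$$\|\Phi(h)1_{G_t}\|^2\le C\sqrt\delta\,Z_\eta(t),\tag{7}$$

and the same bound holds for $\Psi$ with $-t$ in place of $t$.

*Step 4: averaging over the sampling interval.* Return times to $\Sigma$ are at least $2u_0$ apart. Thus for any $0<\tau_0<\tau_1$,

$$\int_{\tau_0}^{\tau_1}\frac{d\tau}{\sqrt\eta+\Delta_{n\tau}(z)}\le C\log(1/\eta),$$

uniformly in $z$ and $n\neq0$. Also $\nu\{b\le v\}\le2v$, so $\int(b+\eta)^{-1}d\nu\le C\log(1/\eta)$. It follows that $\sum_{n\neq0}\sum_{j\ge1}n^{-2}j^{-4}Z_{2^{-j}}(n\tau)$ is locally integrable in $\tau>0$.

For almost every $\tau$ we therefore have $Z_\eta(n\tau)\le Cn^2\log^4(1/\eta)$ for all $n\ne0$ and dyadic $\eta$. Insert this in (6) and (7), and use $\log(1/\eta)\le C\log(1/\delta')$. ∎

**Proposition S2.3 (Decorrelation of arbitrary edges).** *For typical $(h,\tau)$, all monomials $g,g'$ and all $n\ne0$, the bilinear form*

$$\Gamma_n(\phi,\psi)=B_n(\phi,\psi)-\int g\,\phi(h)\,d\mu\int g'\psi(h)\,d\mu$$

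*is represented by a compact operator on $L^2(p)$ of norm at most $Ce^{-c|n|}$.*

*Proof. Step 1: the Lebesgue norm.* Apply Lemma S1.3(ii) at lag one, with second weight $1$ and with $\psi$ the indicator of a large interval. It shows that smoothing $\phi$ changes $\int g\,\phi(h)\,d\mu$ by at most $C\eta^\kappa\|\phi\|_2$. Also $\|\zeta_\eta*\phi\|_{C^1}\le C\eta^{-3/2}\|\phi\|_2$. Lemma S1.3(ii) and (H1) now give

$$|\Gamma_n(\phi,\psi)|\le C\big(n^2\eta^\kappa+\eta^{-3}e^{-\gamma\tau|n|}\big)\|\phi\|_2\|\psi\|_2.$$

Choosing $\eta\asymp e^{-\gamma\tau|n|/4}$ bounds the norm on $L^2(dy)$ by $Ce^{-c_1|n|}$, for some $c_1>0$. The smoothed forms have smooth, compactly supported kernels. By Lemma S1.3(ii), $\Gamma_n$ is therefore compact on $L^2(dy)$.

*Step 2: removing the extremes.* Fix $M\ge2$ with $M\kappa/4\ge1+D/2$. Given $\delta\le\delta_*/4$, put

$$\delta_j=\delta^{M^j},\qquad J_0=\{w\ge\delta_0\},\qquad J_j=\{\delta_j\le w<\delta_{j-1}\}\quad(j\ge1).$$

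Let $\chi$ be the indicator of $J_0\cup J_1$. Let $\|\phi\|_h,\|\psi\|_h\le1$, and decompose both functions over these layers.

By Lemma S2.2(i), the interaction of $J_i$ with $\bigcup_{j\ge i+2}J_j$, in either order, is at most $C|n|\delta_i$. Every other pair of layers, unless both lie in $J_0\cup J_1$, lies in $J_l\cup J_{l+1}$ for some $l\ge1$. By Lemma S2.2(ii), such a pair contributes at most

$$Cn^2\delta_{l-1}^{1/4}\log^2(1/\delta_{l+1})\le Cn^2\delta_{l-1}^{1/5}.$$

Since $p$ is bounded, multiplication by $\chi$ changes each mean by at most $C\sqrt\delta$. Summing,

$$|\Gamma_n(\phi,\psi)-\Gamma_n(\chi\phi,\chi\psi)|\le Cn^2\delta^{1/5}.\tag{8}$$

*Step 3: conclusion.* Multiplication by $\chi$ maps $L^2(p)$ to $L^2(dy)$ with norm at most $C\delta^{-MD/2}$. The truncated form is thus compact on $L^2(p)$, and letting $\delta\to0$ in (8) shows that $\Gamma_n$ is compact. Its norm is at most

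$$Cn^2\delta^{1/5}+C\delta^{-MD}e^{-c_1|n|}.$$

Take $\delta=(\delta_*/4)e^{-c_1|n|/(2MD)}$. ∎

The case $g=g'=1$ is Theorem 3.2.

## S3 From pairs of samples to an infinite window

An infinite sum of subspaces need not be closed, and large edge functions may nearly cancel. The next lemma handles this using the operator-valued spectral density familiar from multivariate prediction theory. We work over $\mathbb C$, which does not change the distance from a real target to $V$.

**Lemma S3.1 (Asymptotic orthogonality to all shifts).** *Let $U$ be a unitary operator on a separable Hilbert space, and let $P$ project onto a closed subspace $H$. Suppose that the operators $PU^nP$, $n\ne0$, are compact and have summable norms. Let $V_0$ be the closed span of the spaces $U^nH$, $n\in\mathbb Z$. If*

$$\sup_j\sum_n|\langle U^nu_j,u_j\rangle|<\infty\qquad\text{and}\qquad\sum_n\|PU^nu_j\|^2\to0,$$

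*then $P_{V_0}u_j\to0$.*

*Proof.* Define $W$ on $\ell^2(\mathbb Z;H)$ by $W(v_n)=\sum_nU^nv_n$. Summability makes $W$ bounded, and its range is dense in $V_0$. The second hypothesis says that $W^*u_j\to0$.

Identify $(v_n)$ with $\sum_n v_ne^{in\theta}$. Then $W^*W$ is multiplication by

$$S(\theta)=I+\sum_{n\ne0}e^{-in\theta}PU^nP .$$

This operator on $H$ is nonnegative, norm-continuous in $\theta$, and a compact perturbation of $I$. Its nonzero spectrum is therefore bounded away from zero for each $\theta$. Hence the closed sets

$$\Omega_\epsilon=\{\theta:\operatorname{spec}S(\theta)\cap(0,\epsilon)=\emptyset\}$$

increase to the whole circle as $\epsilon\downarrow0$.

Let $\mathsf E$ be the spectral measure of $U$. Since $W$ intertwines multiplication by $e^{i\theta}$ with $U$, we have $W_\epsilon:=W1_{\Omega_\epsilon}=\mathsf E(\Omega_\epsilon)W$. The nonzero spectrum of $W_\epsilon^*W_\epsilon$ lies in $[\epsilon,\infty)$. Thus $\|W_\epsilon^*v\|^2\ge\epsilon\|v\|^2$ on the closure of the range of $W_\epsilon$, which is $\mathsf E(\Omega_\epsilon)V_0$.

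The projection $P_{V_0}$ commutes with $\mathsf E$. Applying the last inequality to $v=\mathsf E(\Omega_\epsilon)P_{V_0}u_j$ gives

$$\|P_{V_0}u_j\|^2\le\epsilon^{-1}\|W^*u_j\|^2+\|\mathsf E(\Omega_\epsilon^c)u_j\|^2.$$

By the first hypothesis, the $u_j$ have uniformly bounded spectral densities. The last term is therefore at most $C|\Omega_\epsilon^c|$. Let $j\to\infty$ and then $\epsilon\to0$. ∎

**Proposition S3.2 (The other samples do not help).** *For typical $(h,\tau)$ the following holds. Let $g\in C(\mathcal A)$, let $\bar g(h)$ be its conditional expectation given $h$, and let $\phi_j\to0$ weakly in $L^2(p)$. Then $u_j=(g-\bar g(h))\phi_j(h)$ satisfies*

$$P_Vu_j\to0,\qquad\operatorname{dist}(g\,\phi_j(h),V)-\|u_j\|\to0.$$

*Proof.* The sequence $\phi_j$ is bounded, so uniform approximation and linearity reduce the first claim to monomials $g$.

Work in the mean-zero subspace of $L^2(\mu)$. Let $Uv=v\circ T$, and let $H$ be the space of mean-zero functions of $h$. Then $V=\mathbb C\oplus V_0$, and Theorem 3.2 gives the assumptions on $PU^nP$.

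Each $u_j$ is orthogonal to all functions of $h$. It is the difference of $g\,\phi_j(h)$ and $(\bar g\phi_j)(h)$, and $\bar g\phi_j$ is weakly null because $\bar g$ is bounded. Proposition S2.3, with weights in $\{1,g\}$, gives

$$|\langle U^nu_j,u_j\rangle|+\|PU^nu_j\|\le Ce^{-c|n|}$$

uniformly in $j$. Its compactness statement gives $PU^nu_j\to0$ for each $n\ne0$, while $Pu_j=0$. Dominated convergence and Lemma S3.1 prove the first claim. The second follows because $(\bar g\phi_j)(h)\in V$. ∎

*Proof of Theorem 3.1.*

(i) *Step 1: the speed is not a function of the sample.* Suppose that $|\mathcal L_fh|=v(h)$ almost everywhere. By (3), for $\nu$-almost every $z\in\Sigma^+$ with $w(z)<\delta_*$,

$$v(y)^2\asymp h(z)-y\qquad\text{for almost every }y\in(y_+-\delta_*,\,h(z)).$$

Two such points cannot satisfy $h(z)<h(z')$, as is seen by letting $y\uparrow h(z)$. So $h(z)$ equals a constant $y_0$ on a set of positive $\nu$-measure. Then $p(y)\ge c(y_0-y)^{-1/2}$ just below $y_0$, which contradicts the boundedness of $p$.

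Consequently, for every $k\ge1$, the function $g=(\mathcal L_fh)^k$ satisfies $\|g-\bar g(h)\|>0$.

*Step 2: analytic continuation.* The map $\beta\mapsto(I-P_V)\mathcal L_f^kh_\beta$ is entire, with values in $L^2(\mu)$. As $\lambda\to+\infty$, the chain rule gives, uniformly on $\mathcal A$,

$$(i\lambda)^{1-k}\mathcal L_f^kh_{i\lambda}=g\,e^{i\lambda h}+O(1/\lambda).$$

By the Riemann–Lebesgue lemma, $e^{i\lambda y}\to0$ weakly in $L^2(p)$. Proposition S3.2 shows that the distance from this expression to $V$ tends to $\|g-\bar g(h)\|>0$.

The entire map is therefore not identically zero, and its zeros form a closed discrete set. For any other real $\beta$, take $\varepsilon=\operatorname{dist}(\mathcal L_f^kh_\beta,V)$.

(ii) Take $g=\mathcal L_fh$. Invariance gives $\int\psi'(h)g\,d\mu=0$ for all smooth $\psi$, so $\bar g=0$. By Step 1, $g\neq0$, so the conditional expectation of $g^2$ given $h=y$ exceeds some $c>0$ on a set of levels of positive measure.

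Choose infinitely many disjoint subsets of that set, each of positive measure. Their normalized indicators are weakly null in $L^2(p)$. Approximate the $j$th within $1/j$ by a smooth positive function $\phi_j$, and let $\psi_j'=\phi_j$. Then $u_j=\mathcal L_f(\psi_j\circ h)$ has mean zero, $\liminf\|u_j\|>0$, and $P_Vu_j\to0$.

The supremum of $R^2$ over additive models is $\|P_Vu_j\|^2/\|u_j\|^2$, which tends to zero. If $V$ had finite codimension, the weakly null sequence $u_j$ would also satisfy $(I-P_V)u_j\to0$, a contradiction.

(iii) We use Theorem 1.2 of Barański et al. (2020). It concerns an injective Lipschitz map of a set of dimension less than $m$, whose points of period less than $m$ are $\mu$-null. For almost every perturbation of a Lipschitz observable by a polynomial of degree at most $2m-1$, the $m$-delay map is then injective on a Borel set of full measure.

Apply this to $T^{-1}$ with $m=N+1$. Periodic points are null by Lemma S1.2. It follows that continuous functions of the window are dense in $L^2(\mu)$. This is a Borel condition on $(a,\tau)$, so by Fubini's theorem it holds typically. It is unchanged on passing from $h$ to $h_\beta$. Finally, two-layer spline KANs are uniformly dense in the continuous functions on a cube, by Kolmogorov's theorem and spline approximation (see Slote & Fish, 2026, Proposition S3.11). ∎

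## S4 Verifying the hypotheses for the Lorenz attractor

*Proof of Proposition 3.3.* A contact Anosov flow has no equilibria and preserves a smooth volume in dimension at least three. After embedding the manifold in $\mathbb R^N$, (H2) and (H3) are immediate. Hypothesis (H1) is the theorem of Liverani (2004).

For the Lorenz attractor $\Lambda$, (H1) is Theorem 1.1 of Araújo & Melbourne (2016). We use the following structure, due to Tucker (2002), Araújo et al. (2015, Section 2) and Araújo & Melbourne (2017).

- **(F1)** The only equilibrium in $\Lambda$ is $0$, and $\Lambda$ contains its unstable curve $W^u(0)$. Near $0$ the flow is $C^1$-linearizable, with eigenvalues $\lambda_{ss}<\lambda_s<0<-\lambda_s<\lambda_u$.
- **(F2)** A neighborhood of $\Lambda$ carries a $C^1$ invariant foliation by exponentially contracted curves. On $\Lambda$, area along a complementary invariant plane field expands at a uniform exponential rate.
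- **(F3)** A cross-section $X$, made of leaves, meets every nonzero orbit in $\Lambda$. The leaves meeting $\Lambda$ are labeled by $\xi$ in an interval $I\ni0$. Orbits from $X$ enter the linear chart along the weak stable direction. The return time is $\lambda_u^{-1}\log(1/|\xi|)+O(1)$, and all but a bounded part of it is spent in that chart.
- **(F4)** The induced map of $I$ is expanding and locally eventually onto. It has two Hölder branches, on each of which the reciprocal of the derivative is Hölder. The measure $\mu$ is the suspension of a measure on $X$ that projects to the absolutely continuous invariant measure $\bar\mu$ of this map.

By Keller (1985), the density of $\bar\mu$ has generalized bounded variation. In particular it is bounded above, and it is bounded away from zero on some interval. Finitely many Hölder images of pieces of that interval cover $I$, up to finitely many points. Invariance then gives, for some $D_0$ and all intervals $J\subset I$,

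$$c|J|^{D_0}\le\bar\mu(J)\le C|J|.\tag{9}$$

*Step 1: bounded projected density.* We claim that each point of $\Lambda$ has a foliated chart, with projection $\pi$ to $\mathbb R^2$ along the leaves, in which $\pi_*\mu$ has bounded density. In a flow box over $X$ this follows from (9). The flow transports the property to every nonzero point of $\Lambda$.

Near $0$, follow the orbits of $\Lambda$ backward inside the chart. By (F3), all except the null set $W^u(0)$ reach a fixed compact set that avoids the leaf of $0$, where the density is bounded. The projected flow expands area in forward time, so the density is bounded near $0$ as well. By compactness, finitely many such charts cover $\Lambda$.

*Step 2: the upper mass bound.* Fix a small $r_0>0$. For $s\in\Lambda$ and $r<r_0$, put $t=L^{-1}\log(r_0/r)$. At every time up to $t$, the backward image of $B(s,r)$ lies in one chart.

The projection of $\Lambda\cap B(s,r)$ has area at most $Cr^2$. By (F2), the projection of its image under $\varphi^{-t}$ has area at most $Cr^2e^{-ct}$. Invariance and Step 1 give

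$$\mu(B(s,r))\le Cr^{2+c/L}.$$

This implies the energy bound in (H2) for small $\sigma$.

*Step 3: the lower mass bound.* For $z\in X\cap\Lambda$ and small $\rho$, let

$$E(z,\rho)=\{\varphi^uz':\ z'\in X,\ |\xi(z')-\xi(z)|<\rho,\ 0<u<\rho\}.$$

By (9), its measure is at least $c\rho^{D_0+1}$. By (F2), for $t\ge0$,

$$\varphi^tE(z,\rho)\subset B\big(\varphi^tz,\ C(e^{-ct}+\rho e^{Lt})\big).\tag{10}$$

We next show that every point of $\Lambda$ lies within $\rho$ of some $\varphi^{t'}z$ with $z\in X\cap\Lambda$ and $0\le t'\le C\log(1/\rho)$. Fix a large constant $K$. The claim is trivial if the point last crossed $X$ at most $K\log(1/\rho)$ time units ago. Otherwise, contraction in the linear chart places it within $\rho/2$ of the part of $W^u(0)$ between $0$ and $X$. That part lies within $\rho/2$ of first-return segments starting at $\xi=\pm\rho^K$, whose durations are $O(\log(1/\rho))$.

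Given $s\in\Lambda$ and small $r$, take $t=K'\log(1/r)$ with $K'$ large. Apply the claim to $\varphi^{-t}s$ with $\rho=re^{-Lt}/2$. Then $s$ lies within $r/2$ of $\varphi^{t+t'}z$, where $t\le t+t'\le C\log(1/r)$. By (10), $B(s,r)$ contains $\varphi^{t+t'}E(z,r^{K''})$ for a fixed large $K''$. Hence $\mu(B(s,r))\ge cr^D$ for some $D$.

In particular, $\operatorname{supp}\mu=\Lambda$. The local unstable curve of $0$ is the arc required by (H3). ∎

## S5 Exact additivity for continuous sensors

The proof combines general position of orbit segments (compare Kulesza, 1995; Sauer et al., 1991) with the category proof of Kolmogorov's theorem (Kahane, 1975).

*Proof of Theorem 3.4. Step 1: gaps that a window meets at most $d$ times.* Fix $\epsilon>0$. Let $F=\mathrm{id}+P$, where $P:\mathbb R^N\to\mathbb R^N$ ranges over a small ball of polynomial maps of degree at most $d$, with $|P|<\epsilon$ on $\mathcal A$. Let $Z$ be the set of $s\in\mathcal A$ at which some coordinate of $F(s)$ lies in $\epsilon\mathbb Z$. For almost every $P$, the set $Z$ misses all points of period at most $2d$.

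Fix a compact subset of the remaining points, $d+1$ distinct indices $i\in\{0,\dots,2d\}$, and a coordinate and grid value for each index. Consider the $d+1$ equations saying that the chosen coordinates of $F(T^{-i}s)$ take these values. They are Lipschitz in $s$ and affine in $P$. By polynomial interpolation, their linear part is uniformly surjective on the compact set.

Thus the maps $P$ for which a solution exists in a given piece of diameter $r$ have measure $O(r^{d+1})$. The Hausdorff measure hypothesis shows that almost no $P$ admits a solution. Countably many choices exhaust all cases, so for almost every $P$, every window meets $Z$ at most $d$ times.

By compactness the same holds for a small open neighborhood of $Z$. Its complement $K$ in $\mathcal A$ splits into finitely many disjoint compact pieces, one for each grid cube. Each piece has diameter at most $(\sqrt N+2)\epsilon$.

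*Step 2: one approximation.* Put $q=(4d+1)/(4d+2)$. For $g\in C(\mathcal A)$ of norm one, let $O_g$ be the set of $h$ for which there are continuous $\phi_i:\mathbb R\to[-1,1]$ with

$$\Big\|g-\sum_{i=0}^{2d}\phi_i(h\circ T^{-i})\Big\|_\infty<q.$$

This set is open. To see that it is dense, take any $h$ and a small $\epsilon$. By Tietze's theorem, a small perturbation makes $h$ constant on each piece of $K$, with different values on different pieces.

Choose a point $s_A$ in each piece $A$. Set $\phi_i(h(s_A))=g(T^is_A)/(2d+1)$, and extend $\phi_i$ continuously with $|\phi_i|\le1/(2d+1)$. The difference

$$\frac{g(s)}{2d+1}-\phi_i(h(T^{-i}s))$$

tends to zero uniformly with $\epsilon$ when $T^{-i}s\in K$. For the at most $d$ other indices, its absolute value is at most $2/(2d+1)$. The total error is therefore at most $2d/(2d+1)+o(1)<q$.

*Step 3: iteration.* Intersect the sets $O_g$ over a countable dense subset of the unit sphere. For $h$ in this residual set, every $g$ has an additive approximation with edges bounded by $\|g\|_\infty$ and error at most $\frac{1+q}{2}\|g\|_\infty$. Apply this repeatedly to the remainder. The resulting series of edge functions converge uniformly and represent $g$ exactly. ∎
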